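# LIMITING MULTIPLIERS, MARGINAL VALUES, AND A SHARP INDEX BOUND IN NONCONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Rockafellar expressed the subgradients of the optimal value of a level-bounded $\mathcal C^2$ program through limits of multipliers that satisfy the second-order sufficient conditions in nearby problems. We study how much of those conditions survives in the limit. Let $d$ be the rank deficiency of the active constraint gradients at an optimal solution. If the problem is calm, or if some multiplier has a positive semidefinite Hessian on the null space of these gradients, then the Hessian of every limiting multiplier has at most $\max\{d-1,0\}$ negative eigenvalues there. Conversely, every multiplier with this property is a limit, provided that the solution is unique, satisfies the sufficient conditions with some multiplier, and either $d\le1$ or a generic transversality condition holds. These hypotheses include no constraint qualification. They yield an exact subgradient formula without limits, and a necessary and sufficient test for Lipschitz continuity. Without transversality, for each $d\ge2$, even the full Taylor series of the data fails to determine the subgradients.

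**1. Introduction.** For $\omega=(w,u,v)\in R^n\times R^m\times R^r$, where $r=0$ is allowed, let $q(\omega)$ be the optimal value in

$$(Q_\omega)\qquad\text{minimize } f_0(v,x)+w\cdot x\quad\text{subject to}\quad f_i(v,x)+u_i\begin{cases}\le0,& i=1,\dots,s,\\=0,& i=s+1,\dots,m.\end{cases}$$

"Optimal" always means globally optimal. We keep throughout the assumptions of Rockafellar [1, §4]: each $f_i$ is of class $\mathcal C^2$, and for all $\rho>0$ and $\alpha$ the set

$$\{(u,v,x)\mid |(u,v)|\le\rho,\ x\text{ feasible},\ f_0(v,x)-\rho|x|\le\alpha\}\quad\text{is bounded.}\tag{1}$$

Put $l_0(v,x,y)=\sum_{i=1}^m y_if_i(v,x)$ and $l=f_0+l_0$. Write $(x,y)\in S^*(\omega)$ when $x$ is the only optimal solution to $(Q_\omega)$ and

(a) $y_i\ge0$ for $i\le s$, with $y_i=0$ for the constraints inactive at $x$;

(b) $\nabla_xl(v,x,y)+w=0$;

(c) $h\cdot\nabla_x^2l(v,x,y)h>0$ for each $h\ne0$ such that $\nabla_xf_i(v,x)\cdot h\le0$ for all active $i$, with equality if $i>s$ or $y_i>0$.

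Fix $\bar\omega=(\bar w,\bar u,\bar v)$ and an optimal solution $\bar x$ to $(Q_{\bar\omega})$. Consider sequences $(x^k,y^k)\in S^*(\omega^k)$ with $\omega^k\to\bar\omega$ and $x^k\to\bar x$. Let $S(\bar x)$ consist of all limits of $y^k$, and $S_0(\bar x)$ of all limits of $\lambda_ky^k$ with $\lambda_k\downarrow0$. Set

$$\begin{aligned}M&=\{(x,y,\nabla_vl(\bar v,x,y))\mid x\text{ optimal},\ y\in S(x)\},\\ M_0&=\{(0,y,\nabla_vl_0(\bar v,x,y))\mid x\text{ optimal},\ y\in S_0(x)\}.\end{aligned}\tag{2}$$

By [1, Theorem 3], the Clarke subdifferential of $q$ is

$$\partial q(\bar\omega)=\operatorname{cl}\operatorname{co}[M+M_0].\tag{3}$$

By the corollary to that theorem, $q$ is Lipschitz near $\bar\omega$ exactly when $M_0=\{0\}$, and then $\partial q(\bar\omega)=\operatorname{co}M$. The proof identifies $M$ and $M_0$ with what are now called the limiting and horizon subdifferentials.

Formula (3) is exact, but it refers to the global solutions of all nearby problems. It is observed in [1] that (a) and (b) pass to the limit. We ask what remains of (c) and of global optimality, and whether what remains is enough to identify $S(\bar x)$ and $S_0(\bar x)$.

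Let $I$ be the set of constraints active at $\bar x$, equations included, and put

$$F=(f_i)_{i\in I},\qquad A=\nabla_xF(\bar v,\bar x),\qquad T=\ker A,\qquad Z=\ker A^\top,\qquad d=\dim Z.$$

Let $\Lambda$ be the set of *multipliers*, the vectors $y$ satisfying (a) and (b) at $\bar x$. Let $\Lambda_0$ be the set of *singular multipliers*, which satisfy (a) and $\nabla_xl_0(\bar v,\bar x,y)=0$. We regard both as subsets of $R^I$. The Mangasarian–Fromovitz condition is equivalent to $\Lambda_0=\{0\}$. Write

$$H(y)=\nabla_x^2l(\bar v,\bar x,y),\qquad H_0(y)=\nabla_x^2l_0(\bar v,\bar x,y).$$

The *index* of a multiplier $y$ is the number of negative eigenvalues of the form $H(y)$ restricted to $T$. For a singular multiplier we use $H_0(y)$. Denote by

- $\Lambda^+$ and $\Lambda_0^+$ the elements of $\Lambda$ and $\Lambda_0$ of index $0$;
- $\Lambda^\sharp$ and $\Lambda_0^\sharp$ the elements of index at most $\max\{d-1,0\}$.

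Theorem 1 shows that always $S_0(\bar x)\subset\Lambda_0^\sharp$, and that $S(\bar x)\subset\Lambda^\sharp$ if the problem is calm or $\Lambda^+\ne\emptyset$. Theorem 2 gives the matching lower bound. In particular,

$$S(\bar x)=\Lambda^\sharp,\qquad S_0(\bar x)=\Lambda_0^\sharp$$

whenever $S^*(\bar\omega)\ne\emptyset$ and either $d\le1$ or the constraints satisfy a transversality condition. Membership in the limit sets is then decided by an eigenvalue computation at $\bar x$.

When $\Lambda^+=\emptyset$ the index need not decide the matter. Theorem 3 supplies a finer test for strictly complementary multipliers under the Mangasarian–Fromovitz condition. Theorem 4 shows that transversality is generic for $\mathcal C^\infty$ constraints, and Theorem 5 that it cannot be omitted for any $d\ge2$.

First-order outer estimates of $\partial q$ go back to Gauvin and Dubeau [2] and have been extended and refined in [3]–[5]. Rockafellar [6] obtained second-order estimates by taking limits of the subspaces in (c); see also the sequential conditions of [7]. In terms of the index, such a passage to the limit gives the bound $d$.

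The existence of *some* Fritz John multiplier of index at most $d$ is part of the theory of degenerate extrema [8], [9, Chapter 20]. That bound is lowered to $d-1$ at abnormal points in [10]. For the existence of semidefinite multipliers when $d=1$, see [11], [12]. These are necessary conditions for optimality, and they do not restrict *every* subgradient of $q$. The closest antecedent of our argument is the fact that global optimality saves one negative eigenvalue in quadratic problems with one or two constraints (Moré [13], Yuan [14]). Second-order formulas for directional derivatives of $q$ are in [15, Chapter 4]. We know of no earlier exact description of $M$ and $M_0$ by the Hessians at the solutions.

**2. Index bound.** Call $(Q_{\bar\omega})$ *calm* if, for some constant $c$, one has $q(\bar w,u,\bar v)\ge q(\bar\omega)-c|u-\bar u|$ for all $u$ near $\bar u$.

THEOREM 1. *At any optimal solution $\bar x$, one has $S_0(\bar x)\subset\Lambda_0^\sharp$, and every element of $S(\bar x)$ is a multiplier of index at most $d$. If $\Lambda^+\neq\emptyset$ or $(Q_{\bar\omega})$ is calm, then $S(\bar x)\subset\Lambda^\sharp$.*

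COROLLARY 1. *Suppose that at each optimal solution, every nonzero singular multiplier has index at least $d$. Then $q$ is Lipschitz near $\bar\omega$, and*

$$\partial q(\bar\omega)\subset\operatorname{co}\{(x,y,\nabla_vl(\bar v,x,y))\mid x\text{ optimal},\ y\in\Lambda^\sharp\text{ at }x\}.$$

Indeed, the hypothesis gives $M_0=\{0\}$. Hence $q$ is Lipschitz, the problem is calm, and the last part of the theorem applies.

We need some notation for the proofs. Let $P$ be the orthogonal projection of $R^I$ onto $Z$, so that $PA=0$, and put

$$\Theta(h)=\tfrac12\big(h\cdot\nabla_x^2f_i(\bar v,\bar x)h\big)_{i\in I}.$$

If $y\in R^I$ and (b) holds, Taylor's formula shows that the objective of $(Q_\omega)$ changes between $x$ and $x+g$ by

$$\tfrac12\,g\cdot\nabla_x^2l(v,x+\theta g,y)g-y\cdot[F(v,x+g)-F(v,x)]\quad\text{for some }\theta\in(0,1).\tag{4}$$

PROOF OF THEOREM 1. Let $(x^k,y^k)\in S^*(\omega^k)$, with $\omega^k\to\bar\omega$, $x^k\to\bar x$ and $\lambda_ky^k\to\bar y$. Here either $\lambda_k\equiv1$ or $\lambda_k\downarrow0$. Accordingly $\bar y\in\Lambda$ or $\bar y\in\Lambda_0$, and we let $H$ stand for $H(\bar y)$ or $H_0(\bar y)$. For large $k$, the constraints outside $I$ hold strictly on a fixed neighborhood of $\bar x$, so $y^k\in R^I$. Moreover

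$$\lambda_k\nabla_x^2l(v^k,x,y^k)\to H\quad\text{as }k\to\infty,\ x\to\bar x.\tag{5}$$

We make a Lyapunov–Schmidt reduction. The matrix $A$ maps $T^\perp$ isomorphically onto $Z^\perp$. The implicit function theorem therefore gives a $\mathcal C^2$ function $\xi(v,x,h)\in T^\perp$, defined for $(v,x)$ near $(\bar v,\bar x)$ and small $h\in T$, such that

$$\Phi(v,x,h):=F(v,x+h+\xi(v,x,h))-F(v,x)\in Z.\tag{6}$$

It satisfies $\xi(v,x,0)=0$ and $\nabla_h\xi(\bar v,\bar x,0)=0$. Thus $|\xi|/|h|\to0$ as $(v,x,h)\to(\bar v,\bar x,0)$. Applying $P$ to (6) gives

$$\Phi(\bar v,\bar x,h)=P\Theta(h)+o(|h|^2).\tag{7}$$

Let $N\subset T$ be a subspace of largest dimension on which $H$ is negative definite. Let $\Phi_k$ be the restriction of $\Phi(v^k,x^k,\cdot)$ to $N$. We claim that for some $\rho>0$ and all large $k$,

$$\nabla\Phi_k(0)\text{ is injective},\qquad \Phi_k(h)\ne0\quad\text{for }0<|h|\le\rho.\tag{8}$$

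Suppose $\nabla\Phi_k(0)h=0$ with $h\ne0$. By (6), the vector $g=h+\nabla_h\xi(v^k,x^k,0)h$ lies in the kernel of $\nabla_xF(v^k,x^k)$, so (c) applies to it. But $|g-h|/|h|$ is small, so (5) makes the Hessian form negative at $g$. This proves the first claim.

Suppose next that $\Phi_k(h)=0$ with $0<|h|\le\rho$, and put $g=h+\xi(v^k,x^k,h)$. Then $x^k+g$ is feasible for $(Q_{\omega^k})$. For $\rho$ small and $k$ large, (4) and (5) show that its objective value is smaller than that of $x^k$. This proves the second claim.

Injectivity gives $\dim N\le d$. It remains to exclude $\dim N=d\ge1$ in the stated cases. In each of them,

$$P\Theta(h)\ne0\quad\text{for all }h\in N\setminus\{0\}.\tag{9}$$

If $\bar y$ is singular, then $\bar y\in Z$ and $2\bar y\cdot\Theta(h)=h\cdot Hh<0$. If $\bar y\in\Lambda$ and $y^*\in\Lambda^+$, then $\bar y-y^*\in Z$ and

$$2(\bar y-y^*)\cdot\Theta(h)=h\cdot H(\bar y)h-h\cdot H(y^*)h<0.$$

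Finally, let $\bar y\in\Lambda$ and suppose $P\Theta(h)=0$. By (7), the point $\bar x+th+\xi(\bar v,\bar x,th)$ becomes feasible after a change of $\bar u$ of size $o(t^2)$. By (4), its objective value is $q(\bar\omega)+\frac12t^2h\cdot Hh+o(t^2)$. This is impossible in a calm problem. Thus (9) holds.

Now let $\dim N=\dim Z\ge1$. By (8), the Brouwer degree of $\Phi_k$ on the ball $|h|\le\rho$, relative to $0$, is $\pm1$. By (7) and (9), after decreasing $\rho$ and then increasing $k$, we have $|\Phi_k-P\Theta|<|P\Theta|$ on the boundary of that ball. So $P\Theta$ also has degree $\pm1$. But $\Theta(-h)=\Theta(h)$, so the preimages of a small nonzero regular value of $P\Theta$ come in pairs, and its degree is even. This contradiction completes the proof.

REMARK. The last assertion needs some hypothesis. Minimize $-x^2+wx$ subject to $x^3+u=0$, at $\bar\omega=0$. For $u\ne0$ there is one feasible point and (c) is vacuous. By choice of $w$, every real $y$ belongs to $S(0)$. All have index $1=d$.

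**3. Exact formula for marginal values.** We call the constraints *transversal* at $\bar x$ if the map

$$(v,x)\mapsto P\,\nabla_xF(v,x)|_T,$$

with values in the linear maps from $T$ to $Z$, has surjective derivative at $(\bar v,\bar x)$. This involves only first and second derivatives and puts no bound on the multipliers. It holds automatically if the parameters include vectors $v_1,\dots,v_m$ that enter only through terms $v_i\cdot x$ added to the $f_i$.

We say there is a *quadratic parameter* if some coordinate $\tau$ of $v$ enters only through a term $\tau|x|^2$ in $f_0$.

THEOREM 2. *Let $\bar x$ be optimal, and assume one of the following:*

(A) *$(\bar x,y^*)\in S^*(\bar\omega)$ for some $y^*$;*

(B) *$\Lambda^+\ne\emptyset$ and there is a quadratic parameter.*

*Then $\Lambda^+\subset S(\bar x)\subset\Lambda^\sharp$ and $\Lambda_0^+\subset S_0(\bar x)\subset\Lambda_0^\sharp$. If in addition $d\le1$ or the constraints are transversal at $\bar x$, then*

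$$S(\bar x)=\Lambda^\sharp,\qquad S_0(\bar x)=\Lambda_0^\sharp.\tag{10}$$

COROLLARY 2. *Suppose every optimal solution satisfies the hypotheses for* (10). *Then* (2) *and* (3) *hold with $\Lambda^\sharp$ and $\Lambda_0^\sharp$ in place of the limit sets. In particular, $q$ is Lipschitz near $\bar\omega$ if and only if, at each optimal solution, every nonzero singular multiplier has index at least $d$.*

The proof constructs nearby problems that have two multipliers at the same point. One certifies global optimality. The other is close to the prescribed multiplier and satisfies (c), because its negative directions are no longer tangent to the constraints.

Call $y\in R^I$ *admissible* if $y_i\ge0$ for $i\le s$, and put

$$K=\{\Delta\in R^I\mid \Delta_i\le0\text{ for }i\le s,\ \Delta_i=0\text{ for }i>s\}.$$

Then $y\cdot\Delta\le0$ for admissible $y$ and $\Delta\in K$. Define $\omega(v,x,y)=(w,u,v)$ by

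$$w=-\nabla_xl(v,x,y),\qquad u_i=-f_i(v,x)\ \ (i\in I),\qquad u_i=\bar u_i\ \ (i\notin I).$$

For $(v,x)$ near $(\bar v,\bar x)$ and admissible $y$, the point $x$ is feasible in the resulting problem, its active set is $I$, and (a) and (b) hold. The next lemma is a standard stability argument (cf. [15]).

LEMMA. *Under* (A), *if $y$ is admissible and $(v,x,y)$ is close enough to $(\bar v,\bar x,y^*)$, then $x$ is the only optimal solution for the parameter $\omega(v,x,y)$.*

PROOF. Otherwise there are $(v^k,x^k,y^k)\to(\bar v,\bar x,y^*)$ and feasible points $x^k+g^k\ne x^k$ whose objective values do not exceed those of $x^k$. By (1) these points are bounded. Their cluster points are optimal for $(Q_{\bar\omega})$, so $g^k\to0$. We may suppose $g^k/|g^k|\to h$.

Feasibility gives $Ah\in K$. Comparison of the objectives, together with (b), gives $y^*\cdot Ah\ge0$. Hence $h$ is one of the vectors in (c) for $(\bar x,y^*)$. But the second term of (4), including its minus sign, is nonnegative. Dividing (4) by $|g^k|^2$ therefore yields $h\cdot H(y^*)h\le0$, a contradiction.

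To use transversality, write $\nabla_xF(v,x)$ in blocks $A_{11},A_{12},A_{21},A_{22}$ relative to $R^n=T^\perp\oplus T$ and $R^I=Z^\perp\oplus Z$. At $(\bar v,\bar x)$ the block $A_{11}$ is invertible and the others vanish. Nearby, define

$$\Sigma=A_{22}-A_{21}A_{11}^{-1}A_{12},\qquad \tilde P=(-A_{21}A_{11}^{-1},\ \mathrm{Id}):R^I\to Z.$$

Then $\tilde P\to P$ as $(v,x)\to(\bar v,\bar x)$. With $\pi$ the orthogonal projection onto $T$,

$$\tilde P\,\nabla_xF=\Sigma\pi,\qquad \ker\nabla_xF=\{h-A_{11}^{-1}A_{12}h\mid h\in\ker\Sigma\}.\tag{11}$$

The $\mathcal C^1$ maps $\Sigma$ and $A_{22}$ have the same derivative at $(\bar v,\bar x)$. Under transversality, therefore, $\Sigma$ maps each neighborhood of $(\bar v,\bar x)$ onto a neighborhood of $0$.

PROOF OF THEOREM 2. Under (A), the form $H(y^*)$ is positive definite on $T$. So $\Lambda^+\ne\emptyset$ in both cases, and Theorem 1 gives the outer estimates.

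Assume (A). Let $\hat y\in\Lambda$ be such that $H(\hat y)$ is positive definite on a subspace $T'$ of codimension $j$ in $T$. We claim that $\hat y\in S(\bar x)$ if $j=0$, and also if $j\le d-1$ and the constraints are transversal.

Put $z=\hat y-y^*\in Z$. Choose a linear map $B:T\to Z$ with kernel $T'$ and range orthogonal to $z$. This is where the bound $j\le d-1$ is used. For $\delta\downarrow0$, choose $(v^\delta,x^\delta)\to(\bar v,\bar x)$ with $\Sigma(v^\delta,x^\delta)=\delta B$. If $j=0$, then $B=0$ and we simply take $(\bar v,\bar x)$.

Let $A_\delta=\nabla_xF(v^\delta,x^\delta)$ and $z^\delta=\tilde P(v^\delta,x^\delta)^\top z$. By (11),

$$\ker A_\delta\to T',\qquad A_\delta^\top z^\delta=0,\qquad z^\delta\to z.$$

Let $e\in R^I$ have entry $1$ for each active inequality and $0$ otherwise, and set

$$y^{*\delta}=y^*+(\delta+|z^\delta-z|)e,\qquad y^\delta=y^{*\delta}+z^\delta.$$

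Both vectors are positive on the active inequalities, and they converge to $y^*$ and $\hat y$ respectively. Because $A_\delta^\top z^\delta=0$, they define the same parameter

$$\omega^\delta=\omega(v^\delta,x^\delta,y^{*\delta})=\omega(v^\delta,x^\delta,y^\delta)\to\bar\omega.$$

By the lemma, applied to $y^{*\delta}$, the point $x^\delta$ is the only optimal solution for small $\delta$. For $y^\delta$, the cone in (c) is $\ker A_\delta$. This converges to $T'$, so (c) holds for small $\delta$. Thus $(x^\delta,y^\delta)\in S^*(\omega^\delta)$, which proves the claim.

Now let $y\in\Lambda$ have an index $j$ covered by the claim. Then $H(y)$ is positive semidefinite on a subspace of codimension $j$ in $T$. The claim applies to $\hat y=(1-\epsilon)y+\epsilon y^*$ for $0<\epsilon<1$. A diagonal sequence with $\epsilon\downarrow0$ gives $y\in S(\bar x)$. For $y\in\Lambda_0$, use $\hat y=y^*+y/\epsilon$, whose Hessian is $H(y^*)+H_0(y)/\epsilon$. Since $\epsilon\hat y\to y$, we get $y\in S_0(\bar x)$. This settles case (A).

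Assume (B), and take $y^*\in\Lambda^+$. The function $\varphi(x)=e\cdot[F(\bar v,x)-F(\bar v,\bar x)]$ is nonpositive on the feasible set. For large $c$, therefore,

$$\psi(x):=c|x-\bar x|^2-\nabla\varphi(\bar x)\cdot(x-\bar x)\ge|x-\bar x|^2\quad\text{for all feasible }x.$$

This follows from Taylor's formula when $|x-\bar x|\le1$, and is immediate otherwise. Take $c$ so large that $E=2c\,\mathrm{Id}+\nabla^2\varphi(\bar x)$ is also positive definite.

Up to a constant, adding $\epsilon\psi$ to the objective is a change in $w$ and $\tau$. It gives parameters $\omega^\epsilon\to\bar\omega$ with unchanged constraints and with $\bar x$ as the only optimal solution. Each $y\in\Lambda$ yields a multiplier $y+\epsilon e$ of the new problem. Its Hessian is $H(y)+\epsilon E$, so its index is no greater than that of $y$. In particular (A) holds at $\omega^\epsilon$ with $y^*+\epsilon e$. The singular multipliers, their indices, and transversality are unaffected. Apply case (A) at $\omega^\epsilon$ and take a diagonal sequence as $\epsilon\downarrow0$. This completes the proof.

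EXAMPLE 1. Given $c_1,\dots,c_n\in R^d$, minimize $|x|^2+w\cdot x$ subject to

$$\sum_{j=1}^n x_j^2c_j+Vx+u=0,$$

where the matrix $V$ is the parameter $v$. At $\bar\omega=0$, condition (A) holds with $\bar x=0$ and $y^*=0$, and the constraints are transversal. Every $y\in R^d$ is a singular multiplier, and its index is the number of $j$ with $y\cdot c_j<0$. Hence *$q$ is Lipschitz near $0$ if and only if every open half-space bounded by a hyperplane through the origin contains at least $d$ of the $c_j$.*

COROLLARY 3. *For the problems of Example* 1 *with rational data, deciding whether $q$ is Lipschitz near $0$ is coNP-hard.*

PROOF. Johnson and Preparata [16] showed that the closed hemisphere problem is NP-complete. In an equivalent form it asks, given rational $c_1,\dots,c_n\in R^d$ and $1\le k\le n$, whether some $y\ne0$ has $y\cdot c_j<0$ for fewer than $k$ indices $j$.

Embed $R^d$ in $R^{kd}$ and repeat each $c_j$ exactly $d$ times. Append $kd$ copies of each new coordinate vector and of its negative. A vector with a nonzero new coordinate has at least $kd$ negative products with this list. For a vector in $R^d$, the old count is multiplied by $d$. So the value function of the new problem fails to be Lipschitz exactly when the original answer is yes.

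Thus, unless P = NP, no exact criterion for Lipschitz continuity can be checked in polynomial time, as the Mangasarian–Fromovitz condition can.

**4. Solutions without a semidefinite multiplier.** Even under the Mangasarian–Fromovitz condition, $\Lambda^+$ may be empty. For strictly complementary multipliers there is still a test in terms of the Hessians at $\bar x$.

A *chain* for $\bar y\in\Lambda$ consists of an integer $J\ge0$ and nonzero linear maps $B_j:T_j\to Z_j$ for $0\le j<J$, where

$$T_0=T,\qquad Z_0=Z,\qquad T_{j+1}=\ker B_j,\qquad Z_{j+1}=Z_j\cap(\operatorname{range}B_j)^\perp.$$

We require that $H(\bar y)$ be positive semidefinite on $T_J$ and that, for each $j<J$,

$$\max_{y\in\Lambda\cap(\bar y+Z_j)}\big\{\tfrac12h\cdot H(y)h+(y-\bar y)\cdot B_jh\big\}\ge0\quad\text{for all }h\in T_j.\tag{12}$$

THEOREM 3. *Let $\bar x$ be optimal with $\Lambda_0=\{0\}$, and let $\bar y\in\Lambda$ be positive on all active inequalities. If $\bar y\in S(\bar x)$, then $\bar y$ has a chain. The converse holds if the constraints are transversal at $\bar x$ and there is a quadratic parameter.*

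PROOF. The hypothesis $\Lambda_0=\{0\}$ makes $\Lambda$ compact. By Robinson [17], it also bounds the distance from $x$ to the feasible set by a fixed multiple of the constraint violation, for all $(u,v,x)$ near $(\bar u,\bar v,\bar x)$.

*Necessity.* Take sequences $(x^k,y^k)\in S^*(\omega^k)$ that exhibit $\bar y\in S(\bar x)$. For large $k$ the active set at $x^k$ is $I$. Write the singular value decomposition

$$A_k=\nabla_xF(v^k,x^k)=\sum_\nu\sigma_\nu^k\,a_\nu^k(b_\nu^k)^\top,\qquad\sigma_\nu^k>0.$$

Along a subsequence, the number of terms is constant, $a_\nu^k\to a_\nu$, $b_\nu^k\to b_\nu$, and all singular values and their ratios converge in $[0,\infty]$.

Group the singular values that tend to zero into classes, two being in the same class when their ratio has a finite positive limit. Number the classes $0,\dots,J-1$ by decreasing size, and select a representative $r_j^k$ from class $j$. Call $\nu$ *$j$-large* if $\sigma_\nu^k/r_j^k\to\infty$, and call every $\nu$ $J$-large. Let $T_j$ and $Z_j$ be the orthogonal complements of the $j$-large $b_\nu$ and $a_\nu$ respectively. Put

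$$B_j=\sum_{\nu\text{ in class }j}\Big(\lim_k\frac{\sigma_\nu^k}{r_j^k}\Big)a_\nu b_\nu^\top.$$

These spaces and maps are related as required. Since $\ker A_k\to T_J$, condition (c) makes $H(\bar y)$ positive semidefinite on $T_J$.

Fix $j<J$ and $h\in T_j$, and write $r_k=r_j^k$. Consider any $\zeta\in Z_j^\perp$ for which

$$\Delta:=\Theta(h)+B_jh+\zeta\in K.$$

Define $h^k$ by projecting $h$ onto the orthogonal complement of the $j$-large $b_\nu^k$ and adding

$$\sum_{\nu\ j\text{-large}}(r_k/\sigma_\nu^k)(\zeta\cdot a_\nu)\,b_\nu^k.$$

Then $h^k\to h$ and $A_kh^k/r_k\to B_jh+\zeta$, so

$$F(v^k,x^k+r_kh^k)-F(v^k,x^k)=r_k^2\Delta+o(r_k^2).$$

By the error bound, there is a feasible point within $o(r_k^2)$ of $x^k+r_kh^k$. Optimality of $x^k$ and (4) now give

$$\tfrac12h\cdot H(\bar y)h-\bar y\cdot\Delta\ge0.$$

By linear programming duality, the minimum of $-\bar y\cdot\Delta$ over all such $\zeta$ equals

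$$\max\{z\cdot(\Theta(h)+B_jh)\mid z\in Z_j,\ \bar y+z\in\Lambda\},$$

since the set in this maximum is nonempty and compact. This proves (12).

*Sufficiency.* Extend each $B_j$ to $T$ by zero on $T\cap T_j^\perp$. For $\delta\downarrow0$, choose $(v^\delta,x^\delta)\to(\bar v,\bar x)$ with

$$\Sigma(v^\delta,x^\delta)=\sum_{j<J}\delta^{j+1}B_j.$$

The $B_j$ have mutually orthogonal ranges, so this map has kernel $T_J$. By (11), the matrices $A_\delta=\nabla_xF(v^\delta,x^\delta)$ satisfy $\ker A_\delta\to T_J$.

Fix $\epsilon>0$. Take the problem with parameter $\omega(v^\delta,x^\delta,\bar y)$ and add $\epsilon|x-x^\delta|^2$ to its objective. Then $(x^\delta,\bar y)$ satisfies (a), (b) and (c) for small $\delta$. We show that $x^\delta$ is the only optimal solution for small $\delta$. A diagonal sequence with $\epsilon\downarrow0$ then gives $\bar y\in S(\bar x)$.

Suppose instead that, along a sequence $\delta\downarrow0$, there are feasible points $x^\delta+\rho_\delta h^\delta$ with $\rho_\delta>0$, $|h^\delta|=1$ and no greater objective value. Condition (1) and the added quadratic term force $\rho_\delta\to0$. We may suppose $h^\delta\to h$. Put

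$$\Delta^\delta=\rho_\delta^{-2}[F(v^\delta,x^\delta+\rho_\delta h^\delta)-F(v^\delta,x^\delta)]=A_\delta h^\delta/\rho_\delta+\Theta(h)+o(1).$$

Then $\Delta^\delta\in K$, and (4) gives

$$\tfrac12h\cdot H(\bar y)h-\bar y\cdot\Delta^\delta\le-\epsilon+o(1).\tag{13}$$

The positivity of $\bar y$ makes $\Delta^\delta$ bounded, so we may suppose $\Delta^\delta\to\Delta\in K$. It follows that $h\in T$ and, by (11),

$$\sum_{i<J}(\delta^{i+1}/\rho_\delta)\,B_i\pi h^\delta\to P(\Delta-\Theta(h)).\tag{14}$$

The terms of this sum are orthogonal, so each is bounded. Pass to a subsequence along which every ratio $\delta^{i+1}/\rho_\delta$ converges in $[0,\infty]$. Let $j$ be the first index with a finite limit $\lambda$, or $j=J$ if there is none. Then $B_ih=0$ for $i<j$, so $h\in T_j$.

If $j=J$, both terms on the left of (13) are nonnegative, which is impossible. If $j<J$, take any $y=\bar y+z\in\Lambda$ with $z\in Z_j$. From $y\cdot\Delta\le0$ and (14),

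$$-\bar y\cdot\Delta\ge z\cdot\Delta=z\cdot(\Theta(h)+\lambda B_jh).$$

So (13) gives $\frac12h\cdot H(y)h+\lambda z\cdot B_jh\le-\epsilon$ for all such $y$. Since $\Lambda$ is compact, the maximum of the left side stays negative if $\lambda$ is increased slightly. We may therefore take $\lambda>0$. Then $h/\lambda$ violates (12), and the proof is complete.

EXAMPLE 2. The assumption $\Lambda^+\ne\emptyset$ in (B) cannot be replaced by the Mangasarian–Fromovitz condition. Let $x=(t_1,t_2,h)\in R^2\times\mathbb C$, and minimize

$$t_1+t_2-|h|^2+|x|^4\quad\text{subject to}\quad \pm\operatorname{Re}h^2\le t_1,\quad\pm\operatorname{Im}h^2\le t_2.$$

The only optimal solution is $0$, where $\Lambda_0=\{0\}$ and $d=2$. The multipliers correspond to the points

$$\eta=(y_1-y_2)+i(y_3-y_4)\in[-1,1]^2.$$

With $\langle\cdot,\cdot\rangle$ the real inner product on $\mathbb C$, half the Hessian form on $T=\mathbb C$ is $\langle\eta,h^2\rangle-|h|^2$. Thus $\Lambda^+=\emptyset$, and $\Lambda^\sharp$ is the part of the square where $|\eta|\ge1$.

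In any parameterization, suppose an interior point $\eta$ of the square lies in $S(0)$. Its chain has $J\ge1$. So (12) gives a nonzero real-linear map $Bh=\beta h+\gamma\bar h$ with

$$|\operatorname{Re}(h^2+Bh)|+|\operatorname{Im}(h^2+Bh)|\ge|h|^2+\langle\eta,Bh\rangle\quad\text{for all }h.$$

Let $\zeta^8=1$ and $h=t\zeta-\frac12\bar\zeta B\zeta$. As $t\to\infty$,

$$h^2+Bh=t^2\zeta^2+O(1),\qquad |h|^2=t^2-t\langle\zeta^2,B\zeta\rangle+O(1).$$

Hence $\langle\zeta^2-\eta,B\zeta\rangle\ge0$, and replacing $\zeta$ by $-\zeta$ gives equality. On the unit circle this expression is

$$\operatorname{Re}\big[\gamma\bar\zeta^3+(\bar\beta-\bar\eta\beta-\eta\bar\gamma)\zeta\big].$$

A trigonometric polynomial of degree at most three with eight zeros vanishes identically. So $\gamma=0$, $\beta\ne0$ and $\bar\beta=\bar\eta\beta$, whence $|\eta|=1$.

The interior points of the square with $|\eta|>1$ therefore lie in $\Lambda^\sharp$ but not in $S(0)$. This remains so with a quadratic parameter and arbitrary linear terms in the constraints, for which the quartic term ensures (1).

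**5. Generic and exceptional constraints.** Transversality typically holds at all points at once, even when there is no parameter $v$.

THEOREM 4. *Let $f_1,\dots,f_m$ be of class $\mathcal C^\infty$. For almost every $(c_1,\dots,c_m)\in(R^n)^m$, the constraint functions $f_i(v,x)+c_i\cdot x$ are transversal at every point $(v,x)$, whichever index set is active.*

PROOF. Fix an index set $I$, and let $C$ have rows $c_i$, $i\in I$. The matrices of a given rank form a manifold, defined near $A$ by the vanishing of the Schur complement $\Sigma$. Its tangent space at $A$ is therefore $\{A'\mid PA'|_T=0\}$. So our condition says that $(v,x)\mapsto\nabla_xF(v,x)+C$ is transverse to this manifold.

As a function of $(C,v,x)$, that map is a smooth submersion. The parametric transversality theorem [18, Chapter 2] makes it transverse in $(v,x)$ for almost every $C$. There are only finitely many index sets and ranks, so the theorem follows.

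For the exceptional constraints, both estimates in Theorem 2 can be attained, and derivatives at the solution cannot tell which one is.

THEOREM 5. *For each $d\ge2$ there are two $\mathcal C^\infty$ problems, with parameters $(w,u)$ only, that have the following properties at $\bar\omega=0$. Both have the unique optimal solution $0$, where the rank deficiency is $d$ and* (A) *and the Mangasarian–Fromovitz condition hold. Their data have identical Taylor series at $0$. Their Clarke subdifferentials are respectively*

$$\{0\}\times\Lambda^+\qquad\text{and}\qquad\{0\}\times\Lambda^\sharp.$$

*Moreover $\Lambda^\sharp$ is not contained in the closed convex hull of the multipliers of index at most $d-2$.*

In particular, the bound $d-1$ in Corollary 1 cannot be lowered, even after convex hulls are taken.

PROOF. Let $x=(t,a,h)\in R\times R\times R^{d-1}$. Take the objective $f_0=t+t^2+a^2$ and $d+1$ inequality constraints, with

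$$f_1=|h|^2-t,\qquad f_2=-|h|^2-t,\qquad f_{2+j}=\beta(a)h_j-t\quad(j=1,\dots,d-1).$$

In the first problem $\beta\equiv0$. In the second, $\beta(a)=\exp(-1/a^2)$ for $a\ne0$ and $\beta(0)=0$.

The objective and the first constraint give (1) and show that $0$ is the only optimal solution. All constraint gradients at $0$ equal $(-1,0,0)$. Hence the rank deficiency is $d$, $\Lambda_0=\{0\}$, and $\Lambda$ is the unit simplex. For every multiplier, the cone in (c) is $T=\{t=0\}$, and half the Hessian form on it is

$$a^2+(y_1-y_2)|h|^2.$$

So (A) holds with any multiplier having $y_1>y_2$. The index is $0$ if $y_1\ge y_2$ and $d-1$ otherwise. Thus $\Lambda^+$ is half of the simplex and $\Lambda^\sharp$ is all of it, which proves the last assertion. By Theorem 2, $\Lambda^+\subset S(0)\subset\Lambda^\sharp$ in both problems.

In the first problem, suppose $(x,y)\in S^*(\omega)$ with $y_1<y_2$ and $x=(t,a,h)$. If $h=0$, condition (c) fails in the directions $(0,0,h')$. If $h\ne0$, condition (b) shows that the $h$-component of $w$ is $2(y_2-y_1)h$. Then $(t,a,-h)$ is feasible and has a smaller objective value. Both cases are impossible, so $S(0)=\Lambda^+$.

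In the second problem, let $y\in\Lambda$ have all components positive, and put

$$y^*=(y_1+y_2,\,0,\,y_3,\dots,y_{d+1}).$$

Then $(0,y^*)\in S^*(0)$. By the lemma, for small $a\ne0$ the point $x^a=(0,a,0)$ is the only optimal solution for the parameter $\omega(x^a,y^*)$, which tends to $0$ with $a$.

Since $\nabla f_1(x^a)=\nabla f_2(x^a)$, the vector $y$ also satisfies (a) and (b) there. Since $\beta(a)\ne0$, its cone in (c) is the $a$-axis, on which the Hessian equals $2$. Hence $y\in S(0)$. As $S(0)$ is closed, it is the whole simplex.

In each problem $M=\{0\}\times S(0)$ is compact and convex, and $M_0=\{0\}$. Formula (3) gives the stated subdifferentials.
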